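# The SNR Threshold of Uncoded Transmission for Many Equicorrelated Gaussian Sources on a Gaussian MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $M$ Gaussian sources with a fixed pairwise correlation $\rho\in(0,1)$, encoded separately and sent over a Gaussian multiple access channel with one channel use per source vector. We ask up to which signal-to-noise ratio (SNR) per node uncoded transmission minimizes the average mean-squared error. The cut-set bound certifies it up to order $1/M$. Among zero-delay codes with time sharing, we show that it is exactly optimal up to $cM^{-1/2}(\log M)^{-6}$ and strictly suboptimal from $CM^{-1/2}$ on. Among codes of arbitrary length, it is exactly optimal at least up to $cM^{-5/6}(\log M)^{-2}$. The constants depend only on $\rho$.

## I. Introduction

We study joint source-channel coding for $M$ equicorrelated Gaussian sources on a Gaussian multiple access channel (GMAC). If the receiver wants only the component that the sources share, uncoded transmission is optimal at every SNR [3]. If it wants every source, uncoded transmission eventually loses to nonlinear schemes.

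For two sources, Lapidoth and Tinguely [2] proved that uncoded transmission is optimal for SNR $\le\rho/(1-\rho^2)$. Tian et al. [4] gave matching conditions for more general Gaussian models, and Güler et al. [5] derived further necessary conditions for two sources. Floor et al. [1] treated $M$ sources and introduced the Distributed Quantizer Linear Coder (DQLC), a zero-delay scheme that overtakes uncoded transmission at high SNR. They observed that the crossover SNR grows with $M$. This raises the question of how the crossover of the *best* code depends on $M$.

Proposition 1 of [1] states that the range $\rho/(1-\rho^2)$ holds for every $M$. That boundary was carried over from the two-source case, and the cut-set argument in [1] actually gives
$$\mathrm{SNR}\le\frac{\rho}{(1-\rho)(1+(M-1)\rho)}.\tag{1}$$
We know of no earlier proof of optimality beyond order $1/M$.

Our main contribution is that, for fixed $\rho$ and zero-delay codes with time sharing, the threshold is $M^{-1/2}$ up to logarithmic factors. In particular, the range stated in [1] is false for large $M$. For codes of arbitrary length we prove optimality up to $M^{-5/6}$, again up to logarithms. For large $M$, both converses give the exact minimum distortion in a range where the cut-set bound is not tight.

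The idea is that information about the individual components must pass through gaps in the distribution of the received signal. The common component sweeps that signal over a wide range and fills the gaps. To prevent this, the encoders must be nearly flat, which costs distortion, or make large jumps, which costs power. As in [5], we condition on a variable that makes the sources independent. We also use the orthogonal decompositions familiar from entropic central limit theorems [8], [9].

Section II states the problem and the results. Section III gives the nonlinear scheme. Section IV derives a general bound, which is applied to zero-delay codes in Section V and to arbitrary codes in Section VI. Section VII lists open questions. Quoted results are stated in the Appendix.

## II. Problem statement and bounds

### A. Problem statement

The sources are $X_m=S_0+W_m^0\in\mathbb R^n$, $m=1,\dots,M$, with $M\ge2$. All coordinates of $S_0$ and the $W^0_m$ are independent centered Gaussians, with variances $\rho$ and $1-\rho$ respectively. Node $m$ sends $Y_m=f_m(X_m)\in\mathbb R^n$. The receiver observes
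$$Z=\sum_mY_m+N,\qquad N\sim\mathcal N(0,I),$$
and uses conditional means as estimates.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $|\cdot|_{\rm op}$ and $|\cdot|_*$ for the operator and nuclear norms. Also
$$\|A\|^2=\tfrac1n\mathbf E|A|^2,\qquad\langle A\rangle=\tfrac1n\mathbf E\operatorname{tr}A,\qquad L=\log M.$$
Logarithms are natural. Constants in $\lesssim$ depend only on $\rho$, and never on $n$.

At SNR $P$ the power constraint is $Q':=\sum_m\|Y_m\|^2\le Q:=MP$. The distortion is $D=\frac1M\sum_m\|X_m-\mathbf E[X_m|Z]\|^2$. A code is *zero-delay* if $Y_{m,t}=f_{m,t}(X_{m,t})$ for each time $t$. The mappings may depend on $t$, so time sharing is allowed.

Let $T=M^{-1/2}\sum_mX_m$, whose coordinates have variance $\lambda=1+(M-1)\rho$. Let $X_m^\perp=X_m-T/\sqrt M$, $g(Z)=\mathbf E[T|Z]$ and $e=g(Z)-T$. Then
$$MD=(M-1)(1-\rho)+D_T-G,\qquad D_T=\|e\|^2,\quad G=\sum_m\|\mathbf E[X_m^\perp|Z]\|^2 .$$
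Uncoded transmission, $Y_m=\sqrt PX_m$, has $G=0$ and $D_T=D_0:=\lambda/(1+\lambda Q)$. Its distortion is
$$D_u=1-\frac{P\lambda^2}{1+\lambda MP}.$$

### B. Main results

Fix $\rho\in(0,1)$.

**Theorem 1.** *If $P\ge140(1-\rho)^{-2}M^{-1/2}$, some zero-delay code has $D<D_u$. It can be chosen with equal powers and equal distortions at all nodes.*

**Theorem 2.** *There is $c(\rho)>0$ such that, if $P\le c(\rho)M^{-1/2}(\log M)^{-6}$, every zero-delay code has $D\ge D_u$.*

**Theorem 3.** *There is $c(\rho)>0$ such that, if $P\le c(\rho)M^{-5/6}(\log M)^{-2}$, every code of every length has $D\ge D_u$.*

### C. Distortion lower bound

For a code of any finite power $Q'$, define the *excess cost*
$$x=D_T-D_0+D_0^2(Q'-Q).$$
If $G\le x$ and $Q'\le Q$, then $D\ge D_u$. For a zero-delay code, $G$ and $x$ are averages over time. So it suffices to prove $G\le x$ without a power constraint, for $n=1$ in Theorem 2 and for all $n$ in Theorem 3.

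Centering the inputs preserves $G$ and does not increase $x$, so assume $\mathbf EY_m=0$. Applying one orthogonal matrix to all inputs changes neither quantity, so assume that $A=\frac1M\sum_m\mathbf E[Y_mX_m^\top]$ is positive semidefinite. Put
$$v_m=Y_m-\sqrt PX_m,\qquad V=\sum_mv_m,\qquad Q_v=\sum_m\|v_m\|^2 .$$
Let $n\chi$ be the relative entropy of $e$ with respect to $\mathcal N(0,D_TI)$. The next proposition is the cut-set argument of [1], [2] with its slack retained.

**Proposition 1.** *If (1) holds, then $G\le x$. If $Q\ge\rho/(1-\rho)$, then*
$$Q_v\lesssim xQ^2,\qquad\chi\le x/(2D_0).\tag{2}$$

*Proof.* Write $Y_m=AX_m+r_m$ and $Q_r=\sum_m\|r_m\|^2$, so that $Q'=M\|A\|^2+Q_r$. The sum $R=\sum_mr_m$ is uncorrelated with $T$.

Expand the $r_m$ in Hermite polynomials. Summing over $m$ multiplies the power in degree one by $1-\rho$, and the power in degree $k\ge2$ by at most $1+(M-1)\rho^k$. Hence $\|R\|^2\le(1-\kappa)\lambda Q_r$, where $\kappa=\rho(1-\rho)/2$.

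Work in an eigenbasis of $A$, with eigenvalues $a_i$, and put
$$y_i=\frac{\operatorname{Var}Z_i}{1+\lambda Q}=\frac{1+\lambda Ma_i^2+\operatorname{Var}R_i}{1+\lambda Q}.$$
Then $\frac1n\sum_i(y_i-1)\le D_0(Q'-Q-\kappa Q_r)$. Since $T$ and $X^\perp$ are independent, (A1) gives
$$\frac n2\log\frac\lambda{D_T}+n\chi+\frac{nG}{2(1-\rho)}\le I(T;Z)+I(X^\perp;Z)\le I(X;Z)\le\frac12\sum_i\log\big((1+\lambda Q)y_i\big).$$
Using $\log u\le u-1$ and $y-1-\log y\ge(\sqrt y-1)^2$, we obtain
$$x\ge D_0\Big[\frac G{1-\rho}+2\chi+\frac1n\sum_i(\sqrt{y_i}-1)^2\Big]+\kappa D_0^2Q_r .$$
Condition (1) is equivalent to $D_0\ge1-\rho$, which gives the first claim. The bound on $\chi$ also follows.

If $Q\ge\rho/(1-\rho)$, then $D_0\asymp1/Q$ and
$$\lambda M(a_i-\sqrt P)^2\lesssim\Big(\sqrt{1+\lambda Ma_i^2}-\sqrt{1+\lambda Q}\Big)^2\lesssim\lambda Q(\sqrt{y_i}-1)^2+\operatorname{Var}R_i .$$
Thus $Q_v=Q_r+M\|A-\sqrt PI\|^2\lesssim xQ^2$. ∎

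## III. A distributed nonlinear scheme

All nodes quantize to the same lattice, as in computation coding [6]. One node also places a signal between the lattice points, as in the DQLC. The scheme is used for a small fraction of the time, like the low-SNR lattice strategies of [7].

*Proof of Theorem 1.* Take $n=1$, $\Delta^2=(1-\rho)^2/12$ and independent offsets $o_m$ uniform on $[0,1)$. Let
$$Y_m=2\pi\lfloor X_m/\Delta+o_m\rfloor+\tfrac\pi2\operatorname{sgn}(X_1)\mathbf 1_{\{m=1\}} .$$
For all offsets, $\sin Z=\operatorname{sgn}(X_1)\cos N$. Therefore
$$G\ge\big(\mathbf E[X_1^\perp\sin Z]\big)^2=\frac{2(1-\rho)^2(1-1/M)^2}{\pi\mathrm e}\ge\frac{(1-\rho)^2}{2\pi\mathrm e}.$$

Given the sources, the rounding errors are independent and centered, with variance at most $1/4$. Estimate $T$ by $\Delta Z/(2\pi\sqrt M)$. On average over the offsets,
$$D_T\le\frac{\Delta^2}M\Big(\frac M4+\frac1{16}+\frac1{4\pi^2}\Big)\le\frac{(1-\rho)^2}{36},\qquad\frac{Q'}M\le4\pi^2\Big[\Big(\frac1\Delta+\frac14\Big)^2+\frac14\Big]\le\frac{560}{(1-\rho)^2}.$$
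Since $D_0\le1/Q$, some fixed choice of offsets has
$$x-G\le-\frac{(1-\rho)^2}{33}+\frac{560}{(1-\rho)^2MP^2}<0 .$$

Use this code for a fraction $\theta$ of the time. Otherwise use uncoded transmission with total power $(Q-\theta Q')/(1-\theta)$. The derivative of $MD$ at $\theta=0$ is $x-G<0$, so a small rational $\theta$ gives $D<D_u$. Cycling the roles of the nodes equalizes powers and distortions. ∎

Theorem 1 contradicts the range stated in [1] once $\sqrt M\ge140(1+\rho)/(\rho(1-\rho))$.

## IV. Bounding the gain on the individual components

Proposition 1 covers $Q\le\rho/(1-\rho)$. It also covers any bounded range of $M$ if $c(\rho)$ is small. From now on, $Q\ge\rho/(1-\rho)$ and $M$ is sufficiently large in terms of $\rho$. We will show that $G\lesssim x/L$.

### A. Conditioning

Put $\sigma^2=(1-\rho)/2$. Split $W_m^0=W_m'+W_m$ into independent $\mathcal N(0,\sigma^2I)$ parts, and set
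$$S=S_0+\tfrac1M\sum_jW_j',\qquad U_m=W_m'-\tfrac1M\sum_jW_j' .$$
Then $X_m=S+U_m+W_m$, and $S,U,W$ are independent. Given $\omega=(S,U)$, the inputs are independent. Write $\bar a=\mathbf E_\omega a$ for the conditional mean and $\nabla$ for differentiation in $S$.

For square-integrable $a=a(X,U,N)\in\mathbb R^n$, define
$$B(a)=\mathbf E_\omega[aN^\top],\qquad J(a)=\sigma^{-2}\sum_m\mathbf E_\omega[aW_m^\top]=\nabla\bar a .$$
Bessel's inequality gives
$$|B(a)|^2+|J(a)|^2/M\lesssim\mathbf E_\omega|a-\bar a|^2.\tag{3}$$
For a matrix field $\Psi(\omega)$, let $\|\Psi\|_1^2=\|\Psi\|^2+\|\nabla\Psi\|^2$. Integration by parts in $S$, see (A3), gives
$$|\langle J(a)\Psi\rangle|\lesssim\|a\|\,\|\Psi\|_1,\qquad\sqrt M\langle aT^\top\rangle=\lambda\langle J(a)\rangle.\tag{4}$$

The *mean slope* of the code is $F=J(\sum_mY_m)$. For uncoded transmission it equals $F_0I$, where $F_0=\sqrt{MQ}$. Let $q(\omega)=\sum_m\mathbf E_\omega|v_m-\bar v_m|^2$, so that $\mathbf Eq\le nQ_v$. Bessel's inequality in Hermite degrees one and two, followed by Cauchy–Schwarz over $m$, gives
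$$|F-F_0I|^2+|\nabla F|^2\lesssim Mq.\tag{5}$$

### B. The general bound

Let $Z_s=\sum_mY_m+\sqrt sN$. The field $\Phi$ below will be a regularized inverse of $F$.

**Proposition 2.** *Let $\Phi(\omega)$ be a matrix field with $\Phi$ and $F\Phi$ bounded. Suppose that, for all $s\ge1$ and all square-integrable $a=a(Z_s,U)$,*
$$\big|\langle(\sqrt sJ(a)-B(a)F)\Phi\rangle\big|\le\beta\|a\|.\tag{6}$$
*Then, for $1\le s_1\le M$,*
$$G\lesssim L\big(\beta^2+\|I-F\Phi\|^2\big)+s_1\Big(\|\Phi-I/F_0\|_1^2+\frac xM\Big)+\frac{Q_v}{s_1}.\tag{7}$$

*Proof.* By the symmetry between $W'$ and $W$, we have $\mathbf E[X^\perp|Z]=2\mathbf E[U|Z]$. So $G\lesssim I(U;Z)/n$ by (A1). Put $a_s=\mathbf E[N|Z_s,U]-\mathbf E[N|Z_s]$. By (A2),
$$I(U;Z)=I(U;Z_{s_1})+n\int_1^{s_1}\frac{\|a_s\|^2}{2s}\,ds .$$
The variable $U$ is independent of $(S_0,T)$, and the $v_m$ are independent given $S_0$. Hence
$$I(U;Z_{s_1})\le I(X;Z_{s_1}|S_0,T)\le\frac{\mathbf E|V-\mathbf E[V|S_0]|^2}{2s_1}\le\frac{nQ_v}{2s_1}.$$

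Now let $a=a_s$. Since $\|a\|^2=\langle B(a)\rangle$, (4) and (6) give
$$\|a\|^2\le C\|a\|\big(\beta+\|I-F\Phi\|+\sqrt s\,\|\Phi-I/F_0\|_1\big)+\sqrt s\,\langle J(a)\rangle/F_0 .$$
Also $\mathbf E[a|Z_s]=0$, so
$$0=\langle aZ_s^\top\rangle=\lambda\sqrt P\langle J(a)\rangle+\langle aV^\top\rangle+\sqrt s\|a\|^2 .$$
As $\|V\|^2\le MQ_v$, it follows that $\langle J(a)\rangle/F_0\le\|a\|\|V\|/(\lambda Q)\lesssim\|a\|\sqrt{x/M}$. Substitute this, divide by $\|a\|$, square and integrate. ∎

## V. Zero-delay codes

In this section $n=1$ and $P\le M^{-1/2}L^{-6}$. Thus $Q_v\lesssim xML^{-12}$. Primes denote derivatives in $S$. With $Y_m^*$ a conditionally independent copy of $Y_m$, define
$$p(\omega)=\frac1M\sum_m\operatorname{Var}_\omega Y_m\le P+\frac{2q}M,\qquad\Gamma(\omega)=\sum_m\mathbf E_\omega\min\{(Y_m-Y_m^*)^2,1\}.$$

### A. Response to the common component

**Lemma 1.** *For $s\ge1$ and $a=a(Z_s)$,*
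$$(\sqrt sJ(a)-B(a)F)^2\lesssim L\min\{q(1+Q+q),\,Mp(1+\Gamma)\}\,\mathbf E_\omega a^2.\tag{8}$$
*Moreover,*
$$|\Gamma'|\lesssim\sqrt L(1+\Gamma),\qquad F'^2\lesssim L^2M(1+\Gamma)(1+p).\tag{9}$$

*Proof.* All expectations are conditional on $\omega$. Normalize $\mathbf Ea^2=1$ and write $B=B(a)$. Up to constants, which we absorb into $a$, write $Y_m/\sqrt s$ as $y_m=\alpha W_m+u_m$, where $u_m$ has median zero. Put $q_m=\mathbf Eu_m^2$ and $b_m=\mathbf E\min(u_m^2,1)$. We use two choices of $\alpha$.

- For $\alpha=\sqrt{P/s}$, we have $\sum q_m\le2q/s$ and $\sum b_m\le2q$.
- For $\alpha=0$, we have $\sum q_m\le2Mp/s$, and $\sum b_m\le2\Gamma$ by symmetrization about the median.

Fix $m$ and drop it from $y,W,u$. Define
$$h(t)=\mathbf E\,a\Big(\sqrt s\big(t+\textstyle\sum_{j\ne m}y_j+N\big)\Big)-\mathbf Ea,\qquad\psi(t)=h(t)-Bt .$$
Write $\dot\psi=d\psi/dt$. As $m$ varies, the variables $h(y)$ and $N\dot\psi(y)$ are projections of $a$ onto mutually orthogonal subspaces. So $k_m^2:=\mathbf Eh(y)^2+\mathbf E\dot\psi(y)^2$ satisfies $\sum k_m^2\le1$.

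Now $J(a)-BF/\sqrt s=\sum_m\epsilon_m$, where $\epsilon_m=\sigma^{-2}\mathbf E[W\psi(y)]$. By Cauchy–Schwarz, (8) follows from
$$|\epsilon_m|\lesssim\sqrt{Lq_m}\,\big(k_m+\alpha+\sqrt{b_m}+1/M\big).\tag{10}$$
If $\Pr\{|u|>1\}>1/4$, then $q_m,b_m\ge1/4$. In that case (10) follows from the trivial bound $|\epsilon_m|\lesssim k_m+\alpha+\sqrt{q_m}$.

Otherwise $\Pr\{|y|\le2\}\ge1/2$, so $\mathbf E[a^2|y=t_0]\le2$ for some $|t_0|\le2$. Shift the density of $N$ by $t-t_0$ and apply Cauchy–Schwarz. This gives $|\psi(t)|+|\dot\psi(t)|+|\ddot\psi(t)|\lesssim\exp(t^2)$. Gaussian integration by parts yields
$$\epsilon_m=\sigma^{-2}\mathbf E[W(\psi(y)-\psi(\alpha W))]-\alpha\mathbf E[\dot\psi(y)-\dot\psi(\alpha W)].$$
Separating $|u|\le1$ from $|u|>1$ shows that $|\dot\psi(y)-\dot\psi(\alpha W)|\lesssim|u|(|\dot\psi(y)|+\exp(W^2/5))$. The second term is therefore $O(\alpha\sqrt{q_m})$.

For the first term, let $w=2\sqrt L$. When $|W|\le w$, we have $|\alpha W|\le1$ and
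$$|\psi(y)-\psi(\alpha W)|\lesssim|u|\big(|h(y)|+|\dot\psi(y)|+\min(|u|,1)\big).$$
This is Taylor's formula at $y$ if $|u|\le1$, and the triangle inequality otherwise. When $|W|>w$,
$$|W|\,|\psi(y)-\psi(\alpha W)|\lesssim|u|\big(|h(y)|+\exp(W^2/5)\big).$$
This is the mean value theorem if $|u|\le|W|/4$, and the triangle inequality otherwise. Since $\sigma^2\le1/2$, we have $\mathbf E[\exp(2W^2/5);|W|>w]\lesssim M^{-2}$. Cauchy–Schwarz now gives (10).

For (9), differentiate the Gaussian densities and split at $|W|=w$. This gives the bound on $\Gamma'$ directly. With $s=1$ and $\alpha=0$, splitting also at $|u|=1$ gives
$$|F'|\lesssim\sum_m|\mathbf E[(W_m^2-\sigma^2)u_m]|\lesssim\sum_m\big(\sqrt{b_m}+L\sqrt{q_mb_m}+\sqrt{q_m}/M\big).$$
Apply Cauchy–Schwarz once more. ∎

### B. Small distortion forces a large slope

Let $d(\omega)=\mathbf E_\omega e^2$ and $\ell=L^{-3}$. Let $\mathcal I$ be $[S-\ell,S]$ if $S>0$, and $[S,S+\ell]$ otherwise. A tilde denotes the average over $\mathcal I$ with $U$ fixed. Because $\mathcal I$ extends towards the origin, $\mathbf E\tilde\varphi\lesssim\mathbf E\varphi$ for every $\varphi\ge0$.

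**Lemma 2.** *If $\tilde d\le L^2$ and $\tilde p\le L^{-9}$, then*
$$F^2\gtrsim M\max\{(1+\Gamma)/L^2,\ 1/\tilde d\}.$$

*Proof.* Keep $U$ and the decoder $\hat g=g/\sqrt M$ fixed. Replace $S$ by a variable $S^*$ uniform on $\mathcal I$. By (9), $1+\Gamma$ changes by a bounded factor on $\mathcal I$, and $F$ changes by $O(\ell L\sqrt{M(1+\Gamma)})$. By Chebyshev's inequality, $Z$ lies with probability at least $3/4$ in an interval $\mathcal J$ with
$$|\mathcal J|/\ell\lesssim|F|+L^{-3/2}\sqrt{M(1+\Gamma)}.\tag{11}$$

Let $\bar X=T/\sqrt M$ and $r=2\sqrt{\tilde d/M}$. The density of $\bar X$ is at most $1/\ell$, and that of $N$ is at most 1. So
$$\tfrac12\le\Pr\{Z\in\mathcal J,\ |\hat g(Z)-\bar X|\le r\}\le\int_{\mathcal J}\Pr\{|\hat g(z)-\bar X|\le r\}\,dz\le2r|\mathcal J|/\ell .$$
Hence $|\mathcal J|/\ell\gtrsim\sqrt{M/\tilde d}$.

Repeat the argument with $S^*$ in place of $\bar X$. The mean-squared error is now $O(L^2/M)$. By (A4), the density of $Z$ given $S^*$ is $O((1+\Gamma)^{-1/2})$. This gives $|\mathcal J|/\ell\gtrsim\sqrt{M(1+\Gamma)}/L$. The last term of (11) can thus be absorbed on the left, so $|F|\gtrsim|\mathcal J|/\ell$. ∎

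### C. Proof of Theorem 2

Set
$$K=M(1+\Gamma)/L^3,\qquad H=\max(F^2,K),\qquad\Phi=F/H .$$

*Step 1: the constant $\beta$.* If $q/Q$ is below a small constant, (5) gives $\Phi^2\lesssim1/(MQ)$, and we use the first bound in (8). Otherwise $Mp\lesssim q$, and we use the second bound with $\Phi^2\le1/K$. In both cases
$$\Phi^2(\sqrt sJ(a)-B(a)F)^2\lesssim L^4(q/M)\,\mathbf E_\omega a^2.$$
So (6) holds with $\beta^2\lesssim L^4Q_v/M\lesssim xL^{-8}$.

*Step 2: the exceptional set.* Let $\mathcal F=\{|F-F_0|>F_0/2\}\cup\{\Gamma>3Q\}$. Off $\mathcal F$ we have $F^2>K$. On $\mathcal F$ we have $q\gtrsim Q$, by (5) and $\Gamma\le2Q+4q$. Hence $\Pr(\mathcal F)\lesssim xQ$. We claim that
$$\Pr\{F^2<K\}\lesssim x/L^2,\qquad\mathbf E[\mathbf 1_{\mathcal F}/H]\lesssim Lx/M.\tag{12}$$

First suppose $x\le M^{-b}$, where $b=b(\rho)$ is large. Put $\zeta_m=\mathbf E_\omega|v_m|^{3/2}$. Then $|F-F_0|\lesssim\sum\zeta_m^{2/3}$ and $\Gamma\le2Q+C\sum\zeta_m$. So on $\mathcal F$ some $\zeta_m$ exceeds $M^{-2}$. Let $k=1+1/(3(1-\sigma^2))$, which is larger than $4/3$. By (A5), $\mathbf E\zeta_m^k\le\|v_m\|^{3k/2}$. For large $b$ this gives
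$$\Pr(\mathcal F)\lesssim M^{1+2k}(Mx)^{3k/4}\le x/M,$$
which implies (12).

Now suppose $x>M^{-b}$, and let $d_0=12bLD_0$. We show that
$$\mathbf E(d-d_0)_+\le\mathbf E(e^2-d_0)_+\lesssim x.\tag{13}$$
Since $D_T\le x+2D_0$, this is clear if $x\ge D_0$. Otherwise $D_T\le3D_0$, and the variational inequality in (A1) gives
$$\mathbf E\Big(\frac{e^2}{4D_T}-bL\Big)_+\le\chi+\sqrt2M^{-b}.$$
Together with (2), this proves (13).

By (13) and Markov's inequality, the hypotheses of Lemma 2 fail with probability $\lesssim x/L^2+L^9Q_v/M\lesssim x/L^2$. Where they hold, $F^2\ge K$ and $1/H\lesssim\tilde d/M$. Everywhere, $1/H\le L^3/M$. This proves the first part of (12), and it gives
$$M\,\mathbf E[\mathbf 1_{\mathcal F}/H]\lesssim x+d_0\Pr(\mathcal F)+Lx\lesssim Lx .$$

*Step 3: conclusion.* By (12), $\|1-F\Phi\|^2\lesssim x/L^2$. By (5) and (9), almost everywhere,
$$(\Phi-1/F_0)^2+\Phi'^2\lesssim\frac q{MQ^2}+\mathbf 1_{\mathcal F}\Big(\frac{L^5(1+q/M)}H+\frac1{MQ}\Big).$$
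Hence $\|\Phi-1/F_0\|_1^2\lesssim L^6x/M$. Taking $s_1=M/L^7$ in (7) gives $G\lesssim x/L$. ∎

## VI. Codes of arbitrary length

Now $n$ is arbitrary and $P\le M^{-5/6}L^{-2}$. Set
$$K=M/L^2,\qquad\beta=M^{1/3}\sqrt{Q_v/K}\lesssim\sqrt x/L .$$
The pointwise estimates of Section V depend on the dimension. We replace them by a weaker estimate that does not.

### A. A dimension-free response estimate

**Lemma 3.** *Fix $\omega$, $s\ge1$ and $a=a(Z_s)$. If $|\Theta|_{\rm op}\le K^{-1/2}$ and $|F\Theta|_{\rm op}\le1$, then*
$$\big|\operatorname{tr}[(\sqrt sJ(a)-B(a)F)\Theta]\big|\lesssim M^{1/3}\sqrt{q/K}\,\big(\mathbf E_\omega|a-\bar a|^2\big)^{1/2}.$$

*Proof.* All expectations are conditional on $\omega$. Normalize $\bar a=0$ and $\mathbf E|a|^2=1$, and write $B=B(a)$. Let $\eta=M^{-1/3}$, and split $N=\sqrt\eta N_1+\sqrt{1-\eta}N_2$ into independent standard Gaussians. Put $\alpha=\sqrt{P/s}$, $u_m=(v_m-\bar v_m)/\sqrt s$, and
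$$O_m=\alpha W_m+u_m+\sqrt\eta N_1,\qquad\xi_m=\frac{W_m}{\sigma^2}-\frac{\alpha N_1}{\sqrt\eta},\qquad\hat\xi_m=\mathbf E[\xi_m|O_m].$$

The law of $(W_m,O_m)$ has relative entropy $\mathbf E|u_m|^2/(2\eta)$ with respect to the law obtained by deleting $u_m$. Under the latter, $W_m$ given $O_m$ is Gaussian with variance at most $\sigma^2$ and mean $kO_m$, where $k=\alpha\sigma^2/(\eta+\alpha^2\sigma^2)$. The chain rule and (A1) give
$$\mathbf E\big|\mathbf E[W_m|O_m]-kO_m\big|^2\le\sigma^2\mathbf E|u_m|^2/\eta .$$
We have $W_m-kO_m=(1-k\alpha)\sigma^2\xi_m-ku_m$, with $1-k\alpha\ge1/2$ and $k\le\eta^{-1/2}$. Therefore
$$\sum_m\mathbf E|\hat\xi_m|^2\lesssim q/(s\eta).\tag{14}$$

Next, $a_m=\mathbf E[a|W_m,N_1]$ is a function of $O_m$. Put $a_m^\circ=a_m-\sqrt\eta BN_1$. The variables $a_m-\mathbf E[a|N_1]$ are mutually orthogonal projections of $a$. The variable $\mathbf E[a|N_1]-\sqrt\eta BN_1$ has only Hermite degrees at least two, so its mean square is at most $\eta^2$. Thus
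$$\sum_m\mathbf E|a_m^\circ|^2\le1+M\eta^2.\tag{15}$$

We have $\mathbf E[a\xi_m^\top]=\mathbf E[a_m\hat\xi_m^\top]$ and $\mathbf E[O_m\hat\xi_m^\top]=\sigma^{-2}\mathbf E[u_mW_m^\top]$. Substitute $a_m=a_m^\circ+B(O_m-\alpha W_m-u_m)$ and sum over $m$. The result is
$$J(a)-BF/\sqrt s=R-B\Xi,$$
where
$$\Xi=\sum_m\mathbf E[u_m\hat\xi_m^\top],\qquad R=\sum_m\mathbf E[(a_m^\circ-\alpha BW_m)\hat\xi_m^\top].$$
By (14), (15) and $M\alpha^2\le M^{1/3}$,
$$|\Xi|_*\lesssim M^{1/6}q/s,\qquad|R|_*\lesssim M^{1/3}\sqrt{q/s}.$$

Let $\Omega=(\sqrt sJ(a)-BF)\Theta$, $\nu=|\sqrt s\,\Xi\Theta|_*$ and $\tau=\sqrt{sM/K}$. Let $\Pi$ project onto the right singular vectors of $\sqrt s\,\Xi\Theta$ with singular value at most $\tau$. Then $|\sqrt s\,\Xi\Theta\Pi|^2\le\tau\nu$, so
$$|\operatorname{tr}\Omega\Pi|\lesssim\sqrt{\tau\nu}+M^{1/3}\sqrt{q/K}.$$
The rank of $I-\Pi$ is at most $\nu/\tau$, and $|\Omega|\lesssim\tau$ by (3). So $|\operatorname{tr}\Omega(I-\Pi)|\lesssim\sqrt{\tau\nu}$. Finally, $\tau\nu\lesssim M^{2/3}q/K$. ∎

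### B. Stability of the decoding error

Let $\gamma=D_0\sqrt Q\le Q^{-1/2}$. The error of uncoded transmission in estimating $T$ is $e_0=\gamma N-D_0T/\lambda$. Put $\delta=e-e_0$.

**Lemma 4.** $\|\delta\|^2\lesssim x$.

*Proof.* Let $a=g(Z)-\gamma Z$, so that $\delta=a+\gamma V$ and $B(a)=B(\delta)$. By (4),
$$\langle\delta e_0^\top\rangle=\gamma\langle B(\delta)-J(\delta)/F_0\rangle.$$
Expanding the power gives $2\sqrt P\langle J(V)\rangle=Q'-Q-Q_v$. Hence
$$\|\delta\|^2=D_T-D_0-2\langle\delta e_0^\top\rangle=x-D_0^2Q_v-2\gamma\langle B(a)-J(a)/F_0\rangle.\tag{16}$$

Let $\Pi$ project onto the right singular vectors of $F-F_0I$ with singular value at most $F_0$. By (2) and (5), both $\|I-\Pi\|$ and $\|I-F\Pi/F_0\|$ are $O(\sqrt{xQ})$. Write
$$B(a)-\frac{J(a)}{F_0}=B(a)\Big(I-\frac{F\Pi}{F_0}\Big)+\frac{(B(a)F-J(a))\Pi}{F_0}-\frac{J(a)(I-\Pi)}{F_0}.$$
Apply Lemma 3 with $\Theta=\Pi/(2F_0)$ to the middle term, and (3) to the others. This gives
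$$|\langle B(a)-J(a)/F_0\rangle|\lesssim\|\delta\|\sqrt{xQ}+(\beta+\sqrt x)\|a-\bar a\|.$$
Also $\|a-\bar a\|\le\|\delta\|+\gamma\sqrt{Q_v}\lesssim\|\delta\|+\sqrt{xQ}$. Then (16) yields $\|\delta\|^2\lesssim x+\sqrt x\|\delta\|$. ∎

### C. Proof of Theorem 3

We first show that few singular values of $F$ are small. Define
$$\Psi=\varphi\big((F^\top F)^{1/2}\big),\qquad\varphi(t)=\min\{1,(2-|t|/\sqrt K)_+\},\qquad\theta=\|\Psi\|^2 .$$
The expected fraction of singular values below $\sqrt K$ is at most $\theta$. Also $|F\Psi|_{\rm op}\le\sqrt K$ and $\|F\Psi\|\le2\sqrt{K\theta}$.

Since $g=\gamma\sqrt QT+\gamma N+\delta$, Lemma 4 gives
$$J(g)=\gamma F_0I+J(\delta),\qquad B(g)=\gamma I+B(\delta),\qquad\|\Psi(g-\bar g)\|\lesssim\sqrt\theta+\sqrt x .$$
For each $\omega$, freeze $\Psi$ and apply Lemma 3 with $s=1$, $a=\Psi g$ and $\Theta=\Psi/\sqrt K$. Averaging over $\omega$ gives
$$\gamma F_0\theta\lesssim|\langle J(\delta)\Psi^2\rangle|+\sqrt K(\sqrt\theta+\beta)(\sqrt\theta+\sqrt x).$$
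By (4), (5) and (A6), the first term on the right is $\lesssim\sqrt x(\sqrt\theta+\sqrt{MQ_v/K})$. Since $\gamma F_0\asymp\sqrt M$, we get
$$\theta\lesssim\theta/L+\sqrt{x\theta}/L+x/L^2.$$
Therefore $\theta\lesssim x/L^2$.

Now take a singular value decomposition $F=\sum_it_i\mathbf u_i\mathbf w_i^\top$ and put
$$\Phi=\sum_i\frac{t_i}{\max(t_i^2,K)}\,\mathbf w_i\mathbf u_i^\top .$$
By Lemma 3, (6) holds with a constant multiple of $\beta$. We have $\|I-F\Phi\|^2\le\theta$. By (5) and (A6),
$$\|\Phi-I/F_0\|_1^2\lesssim MQ_v/K^2\lesssim xM^{-2/3}.$$
Taking $s_1=\sqrt M$ in (7) gives $G\lesssim x/L$. ∎

## VII. Summary and extensions

For fixed $\rho\in(0,1)$ and zero-delay codes with time sharing, uncoded transmission stops being optimal at SNR $M^{-1/2+o(1)}$. For codes of arbitrary length, the threshold lies between $M^{-5/6-o(1)}$ and $O(M^{-1/2})$. In both cases it exceeds the cut-set threshold by a power of $M$.

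We have not determined the exponent for arbitrary length. We also do not know whether the logarithms in Theorem 2 can be removed. Finally, Theorem 2 applies to fixed mappings without time sharing, but Theorem 1 does not, so their threshold may be higher.

## Appendix

The following known results are used.

**(A1)** For probability laws $\mu,\nu$, we have $\mathbf E_\mu f\le D(\mu\|\nu)+\log\mathbf E_\nu\exp f$. Taking $f$ linear gives $D(\mu\|\mathcal N(m,s^2I))\ge|\mathbf E_\mu X-m|^2/(2s^2)$.

**(A2)** De Bruijn's identity [10]. If $Y$ has finite power and is independent of the standard Gaussian $N$, the differential entropy of $Y+\sqrt sN$ has derivative $\mathbf E|\mathbf E[N|Y+\sqrt sN]|^2/(2s)$ in $s>0$.

**(A3)** [11, Prop. 1.3.1]. For a standard Gaussian $S$ and a Sobolev vector field $u$, put $\nabla^*u=S\cdot u-\operatorname{div}u$. Then $\mathbf E[\nabla f\cdot u]=\mathbf E[f\,\nabla^*u]$ for Sobolev $f$, and $\mathbf E(\nabla^*u)^2\le\mathbf E|u|^2+\mathbf E|\nabla u|^2$.

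**(A4)** Esseen's inequality [12]. For independent real $Y_m$ with independent copies $Y_m^*$, and an absolute constant $C$,
$$\sup_z\Pr\Big\{z\le\sum_mY_m\le z+1\Big\}\le C\Big(\sum_m\mathbf E\min\{(Y_m-Y_m^*)^2,1\}\Big)^{-1/2}.$$

**(A5)** Hypercontractivity [13]. If $(X,X')$ is a Gaussian pair with squared correlation $r$, the map $f(X)\mapsto\mathbf E[f(X)|X']$ is a contraction from $L^p$ to $L^{1+(p-1)/r}$ for $p>1$.

**(A6)** [14, Lemma VII.5.5]. For symmetric matrices and Lipschitz $f$, $|f(A)-f(B)|\le\operatorname{Lip}(f)|A-B|$. We apply this to $\begin{pmatrix}0&F\\F^\top&0\end{pmatrix}$. The matrices $\Psi^2$ and $\Phi$ are blocks of its images under $\varphi(t)^2$ and $t/\max(t^2,K)$.

## References

[1] P. A. Floor, A. N. Kim, T. A. Ramstad, I. Balasingham, N. Wernersson and M. Skoglund, "Zero-delay joint source-channel coding for a multivariate Gaussian on a Gaussian MAC," arXiv:1401.2568.

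[2] A. Lapidoth and S. Tinguely, "Sending a bivariate Gaussian over a Gaussian MAC," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] M. Gastpar, "Uncoded transmission is exactly optimal for a simple Gaussian 'sensor' network," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[4] C. Tian, J. Chen, S. Diggavi and S. Shamai, "Matched multiuser Gaussian source-channel communications via uncoded schemes," arXiv:1502.05428.

[5] B. Güler, D. Gündüz and A. Yener, "Lossy coding of correlated sources over a multiple access channel: necessary conditions and separation results," arXiv:1612.05225.

[6] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[7] T. Philosof, R. Zamir, U. Erez and A. Khisti, "Lattice strategies for the dirty multiple access channel," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] S. Artstein, K. Ball, F. Barthe and A. Naor, "Solution of Shannon's problem on the monotonicity of entropy," *J. Amer. Math. Soc.*, vol. 17, 2004.

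[9] M. Madiman and A. Barron, "Generalized entropy power inequalities and monotonicity properties of information," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[10] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[11] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[12] C. G. Esseen, "On the concentration function of a sum of independent random variables," *Z. Wahrsch. Verw. Gebiete*, vol. 9, 1968.

[13] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[14] R. Bhatia, *Matrix Analysis*. Springer, 1997.
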